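# Multiaccurate Proxies from a Near-Optimal Number of Audits and Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Diana, Gill, Kearns, Kenthapadi, Roth and Sharifi-Malvajerdi showed how to train a proxy for sensitive features that downstream learners can use to enforce fairness constraints. Their theorem assumes that a perfect proxy is available in the model class, and their algorithm makes a number of auditing calls that grows polynomially with the data set. We give an oracle-efficient algorithm that comes within $\alpha$ of the best available proxy, perfect or not. For a class of pseudo-dimension $d$ and proxies of constant mean, it makes $O(\sqrt d/\alpha)$ audits, and only $O(\alpha^{-2d/(2d+1)})$ when $d$ is fixed. The same quantity governs how many downstream tasks must be sampled for the proxy to serve all but a $\beta$ fraction of future tasks. For one group and fixed $d$, this number is $\Theta(\alpha^{-2d/(2d+1)}/\beta)$. The earlier bound scaled as $\alpha^{-4}\beta^{-4}$ and required a finite population. Our lower bounds match up to logarithmic factors for every dimension, accuracy and proxy mean.

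## 1 Introduction

An organization that does not record race cannot directly check whether its models err equally often across racial groups. Diana et al. [DGK+22] proposed that an upstream party, which does hold the sensitive features $z$, publish a real-valued *proxy* $\hat z(x)$ computed from the remaining features. The proxy need not predict $z$ well. It is enough that weighting individuals by $\hat z$ reproduces each group's error rate for every classifier a downstream learner might choose. This is a multiaccuracy condition.

Training such a proxy has two costs beyond those of ordinary regression. Candidate proxies must be *audited*, and each audit solves learning problems over the downstream model class. Example *tasks* must also be collected, and each requires labeling the whole data set. *How many audits and how many tasks does a good proxy require?*

### 1.1 Our Model and Results

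We work in the model of [DGK+22]. There are $K$ groups and a downstream class $\mathcal H$ of VC dimension $d_{\mathcal H}$. Proxies are mixtures over a class $\mathcal G$ of $[0,1]$-valued functions with pseudo-dimension at most $d$. Let $\rho$ be a lower bound on the group masses and on the mean of the proxy we compete with. We ask for excess error $\alpha$ on all but a $\beta$ fraction of tasks. Both costs are determined by

$$
\Lambda=\min\left\{\frac1{\alpha^2},\ \ \frac{\sqrt{d/\rho}}{\alpha},\ \ \frac{\sqrt d}{(\rho\alpha)^{2d/(2d+1)}}\right\}.
$$

The table compares our results with Theorems 3 and 8 of [DGK+22], suppressing logarithmic factors. Here $\mathcal P$ is the population distribution and $n$ is the number of sampled individuals.

| | [DGK+22] | This paper | Lower bound |
|---|---|---|---|
| Perfect proxy assumed | yes | no | |
| Audits per group | $\mathrm{poly}(n,1/\alpha,1/\rho)$ | $\Lambda$ | $\Lambda$ |
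| Tasks | $\dfrac{Kd\log\lvert\mathrm{supp}\,\mathcal P\rvert}{(\rho\alpha\beta)^4}$ | $\dfrac{K\Lambda}{\beta}$ | $\dfrac{K\Lambda}{\beta}$ if $K\le2^{d-1}$ |
| Individuals | $\dfrac{d+d_{\mathcal H}}{\rho^5\alpha^2\beta^2}$ | $\dfrac{d+d_{\mathcal H}}{\rho\alpha^2}$ | |

The main result is Theorem 1. Theorem 2 gives its out-of-sample form, and Theorem 3 gives the lower bounds. The lower bounds apply even to learners that know $\mathcal P$, have unlimited computation, and may output any function of $x$.

Standard no-regret analyses give $1/\alpha^2$ rounds. We instead use the center-of-gravity method, whose usual analysis pays for the dimension $n$. To avoid this cost, we first *inflate* the set of candidate proxies by a ball of radius about $\alpha\sqrt n$. A random point of this ball moves any fixed test by only $O(\alpha)$, so the ball around a good proxy loses volume slowly under cuts. The inflated set loses volume faster, and it starts with only $e^{\tilde O(\Lambda)}$ times the volume of the ball whenever $\Lambda<1/\alpha^2$.

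### 1.2 Related Work

The closest work is [DGK+22]. Later papers on proxies bound fairness violations through the error rate of an attribute predictor [BYS23, BCYS25], or limit what a proxy discloses [DDKR24]. We know of no later improvement to the audit or task bounds of [DGK+22].

The standard algorithm for multiaccuracy uses $O(1/\alpha^2)$ auditor calls [TTV09, HKRR18]; see [CGK+26] for a recent account. It needs no class $\mathcal G$, because it builds its predictor out of the tests. That is impossible here, since our tests depend on labels.

Three recent papers on convex optimization [BGMM26, MG26, LGD+26] show that a Euclidean-Lipschitz function can be minimized over the $\ell_1$ ball with $\tilde O(1/\alpha)$ subgradient queries. The last two do so by following stable centers, such as Steiner points, of nested sets. The discovery that a thin domain permits the rate $1/\alpha$ is theirs, and the middle term of $\Lambda$ is an instance of it. For fixed $d$, however, that rate is suboptimal for our problem, and our volume argument reaches the correct exponent $2d/(2d+1)$. The volume ratio we use is a relative of the Wills functional. Bounding it by entropy plus local Gaussian width parallels Mourtada [Mou23].

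Our second algorithm combines capped multiplicative weights [BHK09] with ideas from projection-free optimization [LZ16, AN22]. Generalizing from sampled tasks is an instance of the scenario approach [CG08, Lau23], and we use the stable compression argument of [BHMZ20].

## 2 Model and Preliminaries

An individual is a pair $(x,z)\in\mathcal X\times\{0,1\}^K$ drawn from $\mathcal P$. A task is a labeling function $f(x,z)\in\{0,1\}$ drawn from a distribution $\mathcal Q$. For a classifier $h:\mathcal X\to\{0,1\}$ in $\mathcal H$, write $e_{h,f}=\mathbb 1[h(x)\ne f(x,z)]$.

Let $\mathcal G\subseteq[0,1]^{\mathcal X}$ have pseudo-dimension at most $d$, where $d\ge1$. Let $\bar{\mathcal G}$ be the set of mixtures $x\mapsto\mathbb E_{g\sim p}\,g(x)$ over distributions $p$ on $\mathcal G$. The definition below is invariant under scaling, so the range $[0,M]$ of [DGK+22] is covered by dividing by $M$.

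**Definition 1 (Proxy [DGK+22]).** For a distribution $\mathcal D$ over individuals and a function $g\ge0$ on $\mathcal X$ with positive mean, let
$$
\mathrm{Err}_{\mathcal D}(g;k,f)=\sup_{h\in\mathcal H}\left|\frac{\mathbb E_{\mathcal D}[z_k\,e_{h,f}]}{\mathbb E_{\mathcal D}[z_k]}-\frac{\mathbb E_{\mathcal D}[g\,e_{h,f}]}{\mathbb E_{\mathcal D}[g]}\right|.
$$
We call $\hat z=(\hat z_1,\dots,\hat z_K)$ an *$(\alpha,\beta)$-proxy* if $\max_k\mathrm{Err}_{\mathcal P}(\hat z_k;k,f)\le\alpha$ with probability at least $1-\beta$ over $f\sim\mathcal Q$.

**Modelling the Proxy Learner.** The learner receives individuals $S=\{(x_i,z_i)\}_{i=1}^n$ and their labels under tasks $f_1,\dots,f_m$. We identify $S$ with its empirical distribution. An *$\alpha$-proxy for the data* satisfies $\mathrm{Err}_S(\hat z_k;k,f_j)\le\alpha$ for all $k$ and $j$.

The learner has the two oracles of [DGK+22], which we take to be deterministic. Given $c\in\mathbb R^n$, the oracle $CSC(\mathcal H)$ returns a minimizer of $\sum_ic_ih(x_i)$ over $\mathcal H$, and $ERM(\mathcal G)$ returns a minimizer of $\sum_ic_ig(x_i)$ over $\mathcal G$. Thus we need $ERM(\mathcal G)$ only for linear losses. We assume that the restriction of $\mathcal G$ to $S$ is closed, so that minimizers exist, and we make the usual measurability assumptions.

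**Convex Geometry Basics.** The letters $C,c$ denote positive absolute constants, and $C_d$ depends only on $d$. For a bounded set $A$ in a Euclidean space, the Gaussian width is $\omega(A)=\mathbb E\sup_{a\in A}\langle\gamma,a\rangle$, where $\gamma$ is standard Gaussian. It is additive under Minkowski sums, and unchanged by translations, convex hulls and isometric embeddings.

**Fact 1 (Urysohn's inequality).** For a compact convex $A\subset\mathbb R^\nu$ and a ball $\mathbb B$, we have $\mathrm{vol}(A)/\mathrm{vol}(\mathbb B)\le(\omega(A)/\omega(\mathbb B))^\nu$.

**Fact 2 ([Šid67]).** For any vectors $c_1,\dots,c_T$ and any $\tau>0$,
$$\Pr[\forall t:|\langle\gamma,c_t\rangle|\le\tau]\ge\prod_t\Pr[|\langle\gamma,c_t\rangle|\le\tau].$$

Call $x$ a *center* of a convex body if every hyperplane through $x$ leaves at least a quarter of the volume on each side.

**Fact 3 ([KLS97, BV04]).** Let a convex body in $\mathbb R^\nu$ be given by a weak membership oracle, an inscribed ball of radius $r$, and an enclosing ball of radius $R$. A center can be found with probability $1-\delta$ in time $\mathrm{poly}(\nu,\log(R/r),\log(1/\delta))$.

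Specifically, [KLS97] approximates the centroid to within $1/10$ in isotropic position. By [BV04], every halfspace containing such a point holds at least a $1/e-1/10$ fraction of the volume.

## 3 Learning a Proxy from Data

We treat the groups separately. Fix a group $k$ that is nonempty in $S$, and fix $\alpha,\rho\in(0,1/2]$.

**Specifying the Convex Program.** Equip $\mathbb R^n$ with the inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|$. Put $\|u\|_1=\frac1n\sum_i|u_i|$, so that $\|u\|_1\le\|u\|\le\|u\|_\infty$. Identify functions with their vectors of values on $S$, and define
$$
V=\mathcal G|_S\cup\{0\},\qquad U=\rho^{-1}\mathrm{conv}(V),\qquad W=\{b\in U:\langle b,\mathbf 1\rangle\le1\}.
$$
One call to $ERM(\mathcal G)$ optimizes a linear function over $U$. With $\zeta=z_k/\langle z_k,\mathbf 1\rangle$, our objective is the convex function
$$
J(u)=\max_{j\le m,\ h\in\mathcal H}\big|\big\langle u-\langle u,\mathbf 1\rangle\zeta,\ e_{h,f_j}\big\rangle\big|+4\,|\langle u,\mathbf 1\rangle-1|.
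$$

An **audit** at $u$ returns $J(u)$ and a subgradient. Since $e_{h,f}=f+(1-2f)h$ is affine in $h$, an audit takes two calls to $CSC(\mathcal H)$ per task. If $e$ attains the maximum, the subgradient is $a=\pm(e-\langle\zeta,e\rangle\mathbf 1)\pm4\cdot\mathbf 1$, so $\|a\|_\infty\le5$. Ties between tasks go to the lexicographically first label vector. We say that the audit *selects* that task.

**Claim 1.** Write $E(g)=\max_j\mathrm{Err}_S(g;k,f_j)$, and note that $E(g)\le1$.

(a) If $g^*\in\bar{\mathcal G}$ and $\mathbb E_Sg^*\ge\rho$, then $w^*=g^*/\mathbb E_Sg^*$ lies in $W$, has mean one, and satisfies $J(w^*)=E(g^*)$.

(b) If $b\in U$ and $J(b)\le3/2$, then $b$ is a positive multiple of some $g\in\bar{\mathcal G}$ with $E(g)\le J(b)$ and $\mathbb E_Sg\ge\rho/2$.

*Proof.* If $b$ is a positive multiple of $g$ and has mean $\mu$, then $J(b)=\mu E(g)+4|\mu-1|$. Since $0\in V$, this gives (a). For (b), write $b=\tau g/\rho$ with $\tau\in[0,1]$. The bound on $J(b)$ forces $\mu\ge1/2$, so $\mathbb E_Sg\ge\rho/2$. Finally, $E(g)\le\mu E(g)+|\mu-1|\le J(b)$. ∎

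**Cutting an Inflated Body.** Put $s=\alpha/80$. For $\nu\ge n$, embed our inner product space isometrically in $\mathbb R^\nu$, and let $\mathbb B_\nu$ be the ball of radius $s\sqrt\nu$ about the origin. The number of rounds will depend on
$$
\Psi=\sup_{\nu\ge n}\ \log\frac{\mathrm{vol}(W+\mathbb B_\nu)}{\mathrm{vol}(\mathbb B_\nu)}.
$$

> **Algorithm 1: Learning a Proxy by Cutting Planes**
>
> Given $T$, set $\nu=\max\{n,2T\}$, $\xi=\alpha/10$ and $\mathcal C_1=W+\mathbb B_\nu$. For $t=1,\dots,T$:
>
> 1. Find a center $u_t$ of $\mathcal C_t$.
> 2. Find $b_t\in U$ with $\langle u_t-b_t,\,w-b_t\rangle\le\xi^2$ for all $w\in U$.
> 3. Set $\lambda_t=(u_t-b_t)/\|u_t-b_t\|$ if $\|u_t-b_t\|\ge\xi$, and $\lambda_t=0$ otherwise.
> 4. Audit $b_t$ to obtain a subgradient $a_t$. Set $c_t=a_t+5\lambda_t$, and leave the loop if $c_t=0$.
> 5. Set $\mathcal C_{t+1}=\mathcal C_t\cap\{u:\langle c_t,u-u_t\rangle\le0\}$.
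>
> Output the $b_t$ with the smallest value of $J$.

**Lemma 1.** If $T\ge5(\Psi+1)$, the output $b$ of Algorithm 1 satisfies $J(b)\le J(w^*)+\alpha$ for every $w^*\in W$. Given the oracles, the algorithm can be implemented with failure probability $\delta$ in time $\mathrm{poly}(n,m,T,1/\alpha,1/\rho,\log(1/\delta))$.

**Lemma 2.** For every sample $S$:

1. $\Psi\le C\alpha^{-1}\sqrt{d\log(e/\rho)/\rho}$.
2. $\Psi\le C\big(\sqrt d+\log\frac1{\rho\alpha}\big)(\rho\alpha)^{-2d/(2d+1)}$.
3. $\Psi\le C_d\,(\rho\alpha)^{-2d/(2d+1)}$.

**Handling Rich Proxy Classes.** When $d/\rho$ is large, a first-order method is preferable. The next algorithm audits an auxiliary vector in $\Delta_\rho=\{u\in[0,1/\rho]^n:\langle u,\mathbf 1\rangle=1\}$, and uses a multiplier to tie that vector to $U$. Write $\mathrm{KL}(u\|v)=\langle u,\log(u/v)\rangle$.

> **Algorithm 2: Learning a Proxy by No-Regret Dynamics**
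>
> Set $T=\lceil800\log(e/\rho)/\alpha^2\rceil$, $R=\lceil500/(\rho\alpha^2T)\rceil$, $\eta=\alpha/200$, $\eta'=\rho\alpha/10$, $u_1=\mathbf 1$ and $\lambda=0$. For $t=1,\dots,T$:
>
> 1. Audit $u_t$ to obtain a subgradient $a_t$.
> 2. For $l=1,\dots,R$: set $\lambda_{tl}=\lambda$, find $b_{tl}\in\arg\min_{b\in U}\langle\lambda,b\rangle$, and replace $\lambda$ by $\lambda+\eta'(b_{tl}-u_t)$ clipped to $[-5,5]^n$.
> 3. With $\bar\lambda_t=\frac1R\sum_l\lambda_{tl}$, let $u_{t+1}$ minimize $\eta\langle a_t-\bar\lambda_t,u\rangle+\mathrm{KL}(u\|u_t)$ over $\Delta_\rho$.
>
> Output the average $\bar b$ of all the $b_{tl}$.

**Lemma 3.** Algorithm 2 makes $O(\log(e/\rho)/\alpha^2)$ audits and $O(1/(\rho\alpha^2))$ calls to $ERM(\mathcal G)$. Its output satisfies $J(\bar b)\le J(w^*)+\alpha$ for every $w^*$ as in Claim 1(a).

The three lemmas are proved in Appendix A. Together they give our main result.

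**Theorem 1 (Near-best proxy from few audits).** Fix $\alpha,\rho\in(0,1/2]$ and $\delta\in(0,1)$. Suppose $\bar{\mathcal G}^K$ contains an $\alpha_0$-proxy for the data whose components have sample mean at least $\rho$. There is an algorithm that is not told $\alpha_0$ and, with probability at least $1-\delta$, returns an $(\alpha_0+\alpha)$-proxy for the data. The components of this proxy lie in $\bar{\mathcal G}$ and have sample mean at least $\rho/2$.

Given the two oracles, the algorithm runs in time $\mathrm{poly}(n,m,K,1/\alpha,1/\rho,\log(1/\delta))$. It makes at most $T=T(d,\rho,\alpha)$ audits per group, where
$$
T\le C\min\left\{\frac{\log(e/\rho)}{\alpha^2},\ \frac1\alpha\sqrt{\frac{d\log(e/\rho)}\rho},\ \frac{\sqrt d+\log\frac1{\rho\alpha}}{(\rho\alpha)^{2d/(2d+1)}}\right\}=O\Big(\Lambda\log\frac1{\rho\alpha}\Big),
$$
and also $T\le C_d\,(\rho\alpha)^{-2d/(2d+1)}$.

*Proof.* Set the horizon of Algorithm 1 using the best bound in Lemma 2, and its failure probability to $\delta/K$. For each group, run whichever of the two algorithms has the shorter horizon. By Claim 1(a) and Lemma 1 or 3, the output has $J\le\min\{\alpha_0,1\}+\alpha\le3/2$. It is an explicit combination of oracle outputs, and Claim 1(b) turns it into the required mixture. ∎

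**Remark 1.** The linear program of [DGK+22] requires the proxy's mean to equal the group's mass. Their Theorem 3 therefore corresponds to $\alpha_0=0$, with $\rho$ the smallest empirical group mass divided by $M$. Their program also has a squared-error objective, which plays no part in that theorem's conclusion and which we omit.

## 4 Proxies for the Entire Class of Labeling Functions

Our algorithms see the tasks only through audits. For a class $\mathcal F$ of tasks, let $\mathcal H\oplus\mathcal F=\{e_{h,f}:h\in\mathcal H,f\in\mathcal F\}$. We obtain the following strengthening of Theorem 6 of [DGK+22].

**Corollary 1.** Theorem 1 holds with $f_1,\dots,f_m$ replaced by all of $\mathcal F$, using $2T$ calls to $CSC(\mathcal H\oplus\mathcal F)$ per group.

*Proof.* Take the maximum in $J$ over $e\in\mathcal H\oplus\mathcal F$. Two oracle calls perform an audit, and the rest of the analysis is unchanged. ∎

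## 5 Generalization Theorems

A run selects at most $KT$ tasks, and deleting the others does not change its output. This lets us generalize over tasks without uniform convergence.

**Theorem 2 (Generalization over $\mathcal P$ and $\mathcal Q$).** Fix $\alpha,\rho\in(0,1/2]$ and $\beta,\delta\in(0,1)$. Suppose $\bar{\mathcal G}^K$ contains an $(\alpha_0,0)$-proxy $g^*$, and that $\mathbb E_{\mathcal P}z_k\ge\rho$ and $\mathbb E_{\mathcal P}g_k^*\ge\rho$ for all $k$. Draw $S\sim\mathcal P^n$ and, independently, $m$ tasks from $\mathcal Q$. Run the algorithm of Theorem 1 with parameters $\alpha/3$, $\rho/2$ and $\delta/4$, and let $T$ be its audit bound. With probability at least $1-\delta$, the output is an $(\alpha_0+\alpha,\beta)$-proxy, provided that
$$
m\ge C\,\frac{KT+\log(1/\delta)}\beta,\qquad n\ge C\,\frac{(d+d_{\mathcal H})\log(e/\rho)+\log(Km/\delta)}{\rho\alpha^2}.
$$

The proof is in Appendix B. It makes no assumption on the complexity of the tasks or on the support of $\mathcal P$.

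## 6 Lower Bounds

**Theorem 3 (Necessary tasks and audits).** Let $\alpha\le1/128$, $\rho\le1/2$, $\beta\le1/8$, $\delta\le1/4$ and $K\le2^{d-1}$. Put
$$
\Lambda'=\frac{\Lambda}{\min\{\sqrt d,\ \log(K/(\rho\alpha))\}}.
$$
There are a finitely supported $\mathcal P$ with all group masses equal to $1/2$, and a binary class $\mathcal G$ of VC dimension at most $d$ whose members have mean at least $\rho$, such that the following hold.

(a) Let $\mathcal H=\{0\}$. Suppose a learner returns an $(\alpha,\beta)$-proxy with probability at least $1-\delta$ for every $\mathcal Q$ under which $\bar{\mathcal G}^K$ contains a $(0,0)$-proxy. Then it needs $m\ge c\,(K\Lambda'+\log(1/\delta))/\beta$ tasks.

(b) Let $K=m=1$. There is a labeled data set with empirical distribution $\mathcal P$ and the following property. Suppose an algorithm accesses $\mathcal H$ only through $CSC(\mathcal H)$, and returns an $\alpha$-proxy with probability at least $3/4$ whenever $\bar{\mathcal G}$ contains a $0$-proxy. Then it makes at least $c\Lambda'/\log(1/\alpha)$ calls in the worst case, even when $|\mathcal H|\le\alpha^{-2}$.

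Both parts hold for learners that know $\mathcal P$ and $\mathcal G$, see each sampled task in full, and may output arbitrary nonnegative functions of $x$.

The proof, in Appendix C, takes $\mathcal G$ to consist of graphs of affine functions over a finite field. Mixtures of these graphs can encode many independent signs, and each task or oracle answer exhibits only one of them.

By Theorems 2 and 3, when $K\le2^{d-1}$ the optimal number of tasks is $(K\Lambda+\log(1/\delta))/\beta$ up to logarithmic factors. For fixed $d$ and $\rho$ the bounds match up to constants, and the optimal number is
$$
\Theta\!\left(\frac{K\alpha^{-2d/(2d+1)}+\log(1/\delta)}\beta\right).
$$

## 7 Conclusion and Discussion

For a proxy class of bounded dimension, the numbers of audits and tasks grow sublinearly in $1/\alpha$, and no perfect proxy is needed. We do not claim optimality for the number of individuals or of $ERM(\mathcal G)$ calls. Algorithm 1 saves audits by sampling from convex bodies, which takes a large polynomial number of such calls. It is open whether one algorithm can attain both its audit count and the $ERM$ count of Algorithm 2. The right dependence on $K$ is also open when $K>2^{d-1}$. As in [DGK+22], all guarantees assume that downstream learners face the same population and task distribution as the Proxy Learner.

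## A Missing Material from Section 3

### A.1 Proof of Lemma 1

**Correctness.** Fix $w^*\in W$, and suppose that $J(b_t)>J(w^*)+\alpha$ in every round. Put $r_t=\|u_t-b_t\|$. Steps 2 and 3 give $\langle\lambda_t,u_t-w^*\rangle\ge r_t-\xi$, whether or not $r_t\ge\xi$. Since $a_t$ is a subgradient at $b_t$ and $\|a_t\|\le5$,
$$
\begin{aligned}
\langle c_t,u_t-w^*\rangle&=\langle a_t,b_t-w^*\rangle+\langle a_t,u_t-b_t\rangle+5\langle\lambda_t,u_t-w^*\rangle\\
&>\alpha-5r_t+5(r_t-\xi)=\alpha/2.
\end{aligned}\tag{1}
$$
In particular $c_t\neq0$, so all $T$ rounds take place. Let $\hat c_t=c_t/\|c_t\|$, and note that $\|c_t\|\le10$.

Suppose $X\in\mathbb B_\nu$ satisfies $|\langle\hat c_t,X\rangle|\le4s$ for all $t$. Then $|\langle c_t,X\rangle|\le\alpha/2$, so $w^*+X\in\mathcal C_{T+1}$ by (1). We bound the fraction of such $X$, with the vectors $c_t$ held fixed.

A uniform point of $\mathbb B_\nu$ can be written as $X=\theta s\sqrt\nu\,\gamma/\|\gamma\|$ with a random $\theta\in[0,1]$. It suffices that $\|\gamma\|\ge\sqrt\nu/2$ and that $|\langle\hat c_t,\gamma\rangle|\le2$ for all $t$. The second event has probability at least $0.95^T$ by Fact 2. By the chi-squared Chernoff bound, the first fails with probability at most $(e^{3/4}/4)^{\nu/2}\le0.53^T$. The fraction is therefore at least $0.95^T-0.53^T\ge0.4\cdot0.95^T$.

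Each cut passes through a center, so
$$
0.4\cdot0.95^T\le\frac{\mathrm{vol}(\mathcal C_{T+1})}{\mathrm{vol}(\mathbb B_\nu)}\le0.75^Te^\Psi.
$$
Since $\log(0.95/0.75)>1/5$ and $\log2.5<1$, this gives $T<5(\Psi+1)$, a contradiction.

**Implementing Step 2.** The step asks for a point with Frank–Wolfe gap at most $\xi^2$ for the function $\frac12\|u_t-b\|^2$ on $U$. The Frank–Wolfe method finds one, as an explicit convex combination, with $O(\mathrm{diam}(U)^2/\xi^2+1)=O((\rho\alpha)^{-2})$ linear optimizations [Jag13, Theorem 2].

**Implementing Step 1.** We first show how to maximize $\langle c,\cdot\rangle$ over $W$ to any accuracy $\epsilon$. Let $b(\tau)$ maximize $\langle c-\tau\mathbf 1,\cdot\rangle$ over $U$. If $b(0)\in W$, we are done. Otherwise, since $b(\tau)=0$ for $\tau>\|c\|_\infty$, bisection finds $0\le\tau_1<\tau_2\le\tau_1+\epsilon$ such that $b(\tau_1)$ has mean above one and $b(\tau_2)$ has mean at most one. For $w\in W$ and $i=1,2$,
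$$
\langle c,b(\tau_i)\rangle\ge\langle c,w\rangle+\tau_i\big(\langle b(\tau_i),\mathbf 1\rangle-1\big).
$$
Hence the convex combination of the two points that has mean one is $\epsilon$-optimal.

This gives weak optimization over $\mathcal C_1=W+\mathbb B_\nu$. That body contains $\mathbb B_\nu$ and lies in the ball of radius $s\sqrt\nu+1/\rho$. For bodies with known inner and outer balls, weak optimization yields weak membership in oracle-polynomial time [GLS88, Chapter 4]. Membership in $\mathcal C_t$ adds only explicit linear constraints.

To apply Fact 3, it remains to maintain an inscribed ball. Suppose $\mathcal C_t$ contains a ball of radius $r$. Consider a supporting hyperplane at distance $\tau$ from $u_t$, and let $A$ be the largest area of a parallel section. The two cones over that section give $\mathrm{vol}(\mathcal C_t)\ge2rA/\nu$. Since $u_t$ is a center, $\tau A\ge\mathrm{vol}(\mathcal C_t)/4$. So $\mathcal C_t$ contains the ball of radius $r/(2\nu)$ about $u_t$, and $\mathcal C_{t+1}$ contains an explicit ball of radius $r/(4\nu)$. The logarithm of the ratio of outer to inner radius thus stays polynomial. We apply Fact 3 in each round with failure probability $\delta/T$. ∎

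### A.2 Proof of Lemma 2

We have $\omega(\mathbb B_\nu)=s\sqrt\nu\,\mathbb E\|\gamma\|\ge s\nu/2$. For any bounded $A$, Fact 1 applied to the closure of $\mathrm{conv}(A)+\mathbb B_\nu$ gives
$$
\frac{\mathrm{vol}(A+\mathbb B_\nu)}{\mathrm{vol}(\mathbb B_\nu)}\le\Big(1+\frac{2\omega(A)}{s\nu}\Big)^\nu\le e^{2\omega(A)/s}.
$$
Consequently, if $W$ is covered by $N$ sets of width at most $\omega_0$, then
$$
\Psi\le\log N+2\omega_0/s.\tag{2}
$$

By [Hau95], a $[0,1]$-valued class of pseudo-dimension $d$ has $\|\cdot\|_1$-packing number at most $e(d+1)(2e/\tau)^d$ at scale $\tau$. On $V$ we have $\|u-v\|^2\le\|u-v\|_1$. So for $r\le1$, the set $V$ has an $r$-net in $\|\cdot\|$ of size at most $(6/r)^{2d}$.

Dudley's inequality states that $\omega(A)\le C\int_0^{\mathrm{diam}A}\sqrt{\log\mathcal N(A,\tau)}\,d\tau$, where $\mathcal N$ denotes the covering number. It follows that every $A\subseteq V-V$ whose elements have norm at most $r\le1$ satisfies
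$$
\omega(A)\le Cr\sqrt{d\log(e/r)}.\tag{3}
$$
Note that $V\subseteq V-V$, because $0\in V$.

**Part 1.** Let $\Xi=\sup_{v\in V}\langle\gamma,v\rangle/(\rho+\langle v,\mathbf 1\rangle)\ge0$. The inequality $\langle\gamma,v\rangle\le\Xi\,(\rho+\langle v,\mathbf 1\rangle)$ extends to $\mathrm{conv}(V)$. Applying it to $v=\rho w$ for $w\in W$ shows that $\omega(W)\le2\,\mathbb E\,\Xi$.

For $j\ge0$, let $V_j=\{v\in V:\langle v,\mathbf 1\rangle\le4^j\rho\}$. Its elements have norm at most $\min\{1,2^j\sqrt\rho\}$. If $j$ is the least index with $v\in V_j$, then $\rho+\langle v,\mathbf 1\rangle\ge4^{j-1}\rho$. By (3),
$$
\mathbb E\,\Xi\le\sum_{j\ge0}\frac{\omega(V_j)}{4^{j-1}\rho}\le C\sum_{j\ge0}2^{-j}\sqrt{\frac{d\log(e/\rho)}\rho}.
$$
Now apply (2) with $N=1$.

For the other two parts, put $\epsilon=\rho s$ and $D=\epsilon^{-2d/(2d+1)}$. Since $W\subseteq\rho^{-1}\mathrm{conv}(V)$, a cover of $\mathrm{conv}(V)$ by $N$ sets of width at most $\omega_0$ gives $\Psi\le\log N+2\omega_0/\epsilon$.

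**Part 2.** Let $r=\min\{1,6D^{-1/(2d)}\}$. Take an $r$-net $V'\subseteq V$ of size at most $D$, using $V'=\{0\}$ if $r=1$. Let $A$ be the set of differences between points of $V$ and their nearest net points. Then $\mathrm{conv}(V)\subseteq\mathrm{conv}(V')+\mathrm{conv}(A)$. Using (3) and the identity $D^{-1/(2d)}=\epsilon D$,
$$
\omega(A)\le C\epsilon D\sqrt{d+\log D}.
$$
The set $\mathrm{conv}(V')$ lies in the unit ball of a subspace of dimension at most $D$. It is therefore covered by at most $(3/\epsilon)^D$ balls of that subspace with radius $\epsilon$, each of width at most $\epsilon\sqrt D$. Hence
$$
\Psi\le D\log(3/\epsilon)+2\sqrt D+CD\sqrt{d+\log D},
$$
which is of the claimed order.

**Part 3.** We use [VW96, Theorem 2.6.9]. If functions bounded by one have $L^2$ covering numbers at most $C'r^{-p}$, then their convex hull has log covering numbers at most $C''r^{-2p/(p+2)}$, where $C''$ depends only on $C'$ and $p$.

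With $p=2d$, this splits $\mathrm{conv}(V)$ into at most $\exp(C_dr^{-2d/(d+1)})$ subsets of diameter at most $2r$. By Dudley's inequality, each has width at most a constant depending on $d$ times $\int_0^{2r}\tau^{-d/(d+1)}d\tau$, and so at most $C_dr^{1/(d+1)}$. Choose $r=\epsilon^{(d+1)/(2d+1)}$. Then $r^{-2d/(d+1)}=r^{1/(d+1)}/\epsilon=D$, so $\Psi\le C_dD$. ∎

### A.3 Proof of Lemma 3

The algorithm makes $T$ audits and $TR\le500/(\rho\alpha^2)+T$ calls to $ERM(\mathcal G)$, which gives the stated counts. Step 3 is a multiplicative update followed by rescaling and capping, and can be computed by sorting.

We use the standard mirror descent bound [BT03]. For a 1-strongly convex regularizer and step size $\eta$, the regret on any sequence of linear losses $\ell_t$ is at most $D_0/\eta+\frac\eta2\sum_t\|\ell_t\|_*^2$. Here $D_0$ is the Bregman divergence of the comparator from the starting point.

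For the sequence $u_t$, we have $w^*\in\Delta_\rho$, $\mathrm{KL}(w^*\|\mathbf 1)\le\log(1/\rho)$ and $\|a_t-\bar\lambda_t\|_\infty\le10$. Thus
$$
\frac1T\sum_t\langle a_t-\bar\lambda_t,u_t-w^*\rangle\le\frac{\log(1/\rho)}{\eta T}+50\eta\le\frac\alpha2.\tag{4}
$$

The multiplier performs projected gradient ascent. Let $\mu=\langle\bar b,\mathbf 1\rangle$ and $\bar u=\frac1T\sum_tu_t$. Both $b_{tl}$ and $u_t$ lie in $[0,1/\rho]^n$, so $\|b_{tl}-u_t\|^2\le(\langle b_{tl},\mathbf 1\rangle+1)/\rho$. Comparing with $5\,\mathrm{sign}(\bar b-\bar u)$ gives
$$
5\|\bar b-\bar u\|_1\le\frac1{TR}\sum_{t,l}\langle\lambda_{tl},b_{tl}-u_t\rangle+\frac\alpha4+\frac{\alpha(\mu+1)}{20}.\tag{5}
$$

By the choice of $b_{tl}$, we may replace it by $w^*$ on the right of (5). Since $J$ is convex and 5-Lipschitz in $\|\cdot\|_1$, inequalities (4) and (5) yield
$$
J(\bar b)\le J(w^*)+\frac1T\sum_t\langle a_t,u_t-w^*\rangle+5\|\bar b-\bar u\|_1\le J(w^*)+\frac{3\alpha}4+\frac{\alpha(\mu+1)}{20}.
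$$
Because $J(\bar b)\ge4(\mu-1)$ and $J(w^*)\le1$, this forces $\mu\le2$. The last term is then below $\alpha/4$. ∎

## B Missing Material from Section 5

We prove Theorem 2 by generalizing first over individuals and then over tasks.

**Individuals.** We use the following theorem of [LLS01]. For a $[0,1]$-valued class of pseudo-dimension $p$, if $n\ge C(p\log(e/\rho)+\log(1/\delta'))/(a^2\rho)$, then with probability at least $1-\delta'$ every member $\phi$ satisfies
$$
|\mathbb E_S\phi-\mathbb E_{\mathcal P}\phi|\le a\,(\mathbb E_S\phi+\mathbb E_{\mathcal P}\phi+\rho).\tag{6}
$$

Take $a=\alpha/100$. Call $S$ *representative for $f$* if (6) holds for all products $\phi=ge$ with $g\in\bar{\mathcal G}\cup\{z_1,\dots,z_K\}$ and $e\in\{1\}\cup\{e_{h,f}:h\in\mathcal H\}$.

On any finite set of points and thresholds, the threshold pattern of $ge$ is determined by that of $g$ and by the values of $e$. By Sauer's lemma, the products with $g\in\mathcal G$ therefore have pseudo-dimension $O(d+d_{\mathcal H})$. The same holds for the products with each fixed $z_k$. Inequality (6) is preserved under mixtures. A union bound over these $K+1$ classes shows that, for each fixed $f$, the sample fails to be representative with probability at most $\delta/(8m)$.

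Suppose $S$ is representative for $f$, and let $g$ be as above with $\mu:=\max\{\mathbb E_Sg,\mathbb E_{\mathcal P}g\}\ge\rho/4$. Then the two expectations of each $ge$ differ by at most $6a\mu$. So both means of $g$ are at least $\mu/2$, and the two values of $\mathbb E[ge]/\mathbb E[g]$ differ by at most $12a$. This applies to $z_k$ as well. Hence every $g\in\bar{\mathcal G}$ with $\mu\ge\rho/4$ satisfies
$$
|\mathrm{Err}_S(g;k,f)-\mathrm{Err}_{\mathcal P}(g;k,f)|\le24a\le\alpha/3.\tag{7}
$$

Except with probability $\delta/8$, the sample is representative for all $m$ training tasks. By Markov's inequality and $m\ge1/\beta$, except with probability $\delta/4$ it is representative for all but a $\beta/2$ fraction of $\mathcal Q$.

Say that $\hat z$ *passes* $f$ if $\max_k\mathrm{Err}_S(\hat z_k;k,f)\le\alpha_0+2\alpha/3$. On the events above, $g^*$ is almost surely an $(\alpha_0+\alpha/3)$-proxy for the data, with sample means at least $\rho/2$. By Theorem 1, except with a further probability $\delta/4$, the output $\hat z$ passes every training task and has sample means at least $\rho/4$.

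**Tasks.** We follow the block argument of [BHMZ20]. Condition on $S$ and on the algorithm's random bits, and put $N=KT$. Split the training tasks into $2N$ blocks, each of size at least $\lfloor m/(2N)\rfloor$. For a set $I$ of $N$ blocks, let $\hat z^I$ be the output when the algorithm is run on those blocks alone.

The remaining blocks contain at least $m/4$ tasks, which are independent of $\hat z^I$. So the probability that $\hat z^I$ passes all of them, yet fails more than a $\beta/2$ fraction of $\mathcal Q$, is at most $e^{-\beta m/8}$. The probability that this happens for some $I$ is at most $4^Ne^{-\beta m/8}\le\delta/4$.

The full run selects at most $N$ tasks, so some $I$ contains all of them. By induction over the audits and the tie-breaking rule, the run on $I$ receives the same audit answers as the full run. Thus $\hat z^I=\hat z$, and $\hat z$ passes all but a $\beta/2$ fraction of $\mathcal Q$.

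For at least a $1-\beta$ fraction of tasks, then, $\hat z$ passes and $S$ is representative. By (7), the population error on those tasks is at most $\alpha_0+\alpha$. The failure probabilities sum to less than $\delta$. ∎

## C Missing Material from Section 6

Round $\alpha$ and $\rho$ up to powers of two. This changes $\Lambda'$ by a constant factor, and a lower bound for the rounded values implies one for the original values.

### C.1 The Construction

The construction has parameters $q\ge2$ and $\ell\ge1$, both powers of two, positive integers $r$ and $L$, and a real number $\kappa\ge1$. We require
$$
\ell r\le d,\qquad KL\le q^{r-1},\qquad 3\alpha\kappa\sqrt\ell\,L\,(4\rho q^{3/2}+q^{1/2})\le1.\tag{8}
$$

**The population.** Let $I=\mathbb F_2^{\log_2\ell}$ index the *blocks*, and let $\mathcal X_1=I\times\mathbb F_q^{r-1}\times\mathbb F_q$. The domain $\mathcal X$ consists of $\mathcal X_1$ and three further points $x_+,x_-,x_*$, with masses $\rho/2$, $\rho/2$ and $3\alpha$. The remaining mass $p\ge1/4$ is uniform on $\mathcal X_1$. The vector $z$ is uniform on $\{0,1\}^K$ and independent of $x$.

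**The proxy class.** For $a\in\mathbb F_q^{r-1}$ and $b\in\mathbb F_q$, let $A_{a,b}=\{(u,v):v=a\cdot u+b\}$. A member of $\mathcal G$ is the indicator of a set consisting of $x_+$, $x_-$, and one such graph in each block. Every member has mean $\bar\rho=\rho+p/q$.

Any $r+1$ points on a common graph have affinely dependent $u$-coordinates. One of them therefore lies on every graph through the others. A shattered set thus has at most $r$ points per block, and it contains none of the three extra points. So the VC dimension is at most $\ell r\le d$.

**The tasks.** Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character, and let $\mathcal T=\chi^{-1}(-1)$, which has size $q/2$. Choose disjoint sets $D_1,\dots,D_K\subseteq\mathbb F_q^{r-1}$ of size $L$. A *test* is a tuple $\phi=(k,j,a,t)$ with $j\in I$, $a\in D_k$ and $t\in\mathcal T$. Each group $k$ has
$$
N=\ell Lq/2
$$
tests. For a sign $\varsigma$, define the task $f_{\phi,\varsigma}$ by
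$$
2f_{\phi,\varsigma}(x,z)-1=\begin{cases}(-1)^{i\cdot j}\,\chi\big(t(v+a\cdot u)\big)&x=(i,u,v)\in\mathcal X_1,\\ \pm1&x=x_\pm,\\ \varsigma\,(2z_k-1)&x=x_*.\end{cases}
$$
For the classifier $h\equiv0$, the error indicator is the task itself. Since $t\ne0$, the first line has mean zero on $\mathcal X_1$. Therefore
$$
\mathbb E[2f_{\phi,\varsigma}-1\mid z_{k'}=1]=3\alpha\varsigma\,\mathbb 1[k'=k].\tag{9}
$$

**Claim 2.** No proxy has error at most $\alpha$ on both $f_{\phi,+}$ and $f_{\phi,-}$.

*Proof.* The conditional mean $\mathbb E[f_{\phi,\varsigma}\mid x]$ does not depend on $\varsigma$, so any proxy reports the same error rate for both tasks. By (9), the true rates for group $k$ differ by $3\alpha$. ∎

Call an assignment $\sigma$ of signs to all $KN$ tests *admissible* if
$$
\Big|\sum_{j\in I}(-1)^{i\cdot j}\sigma_{k,j,a,t}\Big|\le\kappa\sqrt\ell\qquad\text{for all }k,\ i\in I,\ a\in D_k,\ t\in\mathcal T.
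$$

**Claim 3.** If $\sigma$ is admissible, some member of $\bar{\mathcal G}^K$ has zero error on every task $f_{\phi,\sigma_\phi}$.

*Proof.* Fix $k$, and let $\epsilon=3\alpha\bar\rho/p\le3\alpha(4\rho+1/q)$. For $a\in D_k$, define
$$
c_{i,a,t}=\epsilon\sum_j(-1)^{i\cdot j}\sigma_{k,j,a,t},\qquad\pi_{i,a,b}=\sum_{t\in\mathcal T}c_{i,a,t}\,\chi(tb).
$$
By Cauchy–Schwarz, Parseval's identity and (8), every block $i$ satisfies
$$
\sum_{a\in D_k}\sum_b|\pi_{i,a,b}|\le\sum_{a\in D_k}q\Big(\sum_tc_{i,a,t}^2\Big)^{1/2}\le Lq^{3/2}\epsilon\kappa\sqrt\ell\le1.
$$

Choose the graph in block $i$ at random as follows. Each pair $(a,b)$ contributes probability $|\pi_{i,a,b}|$ to $A_{a,b}$ if $\pi_{i,a,b}\ge0$, and to $A_{a,b+1}$ otherwise. The leftover probability is split equally between $A_{0,0}$ and $A_{0,1}$. Let $g_k\in\bar{\mathcal G}$ be the resulting mixture.

For $t\in\mathcal T$ and uniform $(u,v)$,
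$$
\mathbb E\big[\mathbb 1_{A_{a',b}}(u,v)\,\chi(t(v+a\cdot u))\big]=\tfrac1q\,\chi(tb)\,\mathbb 1[a'=a].
$$
Replacing $b$ by $b+1$ negates this quantity, because $\chi(t)=-1$. So the leftover probability contributes nothing. For $a\in D_k$, the average of $g_k\cdot\chi(t(v+a\cdot u))$ over block $i$ is $\frac1q\sum_b\pi_{i,a,b}\chi(tb)=c_{i,a,t}$. For $a\notin D_k$ it is zero.

Now multiply by $(-1)^{i\cdot j}$ and average over $i$. The contributions of $x_+$ and $x_-$ cancel, and $g_k(x_*)=0$. For a test $\phi$ of group $k$, we obtain
$$
\frac{\mathbb E[g_k\,(2f_{\phi,\sigma_\phi}-1)]}{\mathbb E[g_k]}=\frac{p\epsilon\sigma_\phi}{\bar\rho}=3\alpha\sigma_\phi.
$$
For tests of other groups, the ratio is zero. Both values agree with (9). ∎

### C.2 Choosing the Parameters

**Lemma 4.** The parameters can be chosen so that (8) holds, $c\Lambda'\le N\le\alpha^{-2}$, and a uniformly random $\sigma$ is admissible with probability at least $0.99$.

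*Proof.* Suppose first that $\ell,r,\kappa$ are given, with $\ell r\le d$, $K\le2^{r-1}$ and $y:=1/(102\alpha\kappa\sqrt\ell)\ge1$.

- If $y^2\le1/\rho$, set $q_0=y^2$ and $L=1$.
- Otherwise, set $q_0=\max\{1/\rho,(y/\rho)^{2/(2r+1)}\}$ and $L=\lfloor y/(\rho q_0^{3/2})\rfloor$.

In both cases,
$$
1\le L\le q_0^{r-1},\qquad\rho Lq_0^{3/2}\le y,\qquad Lq_0^{1/2}\le y.
$$
Let $q$ be the power of two in $[2q_0,4q_0)$. Then $KL\le q^{r-1}$ and $L(4\rho q^{3/2}+q^{1/2})\le34y$, so (8) holds.

We have $\ell Lq_0\le N\le2\ell Lq_0$. In the first case $Lq_0=y^2$. In the second case $Lq_0$ lies between half of and all of $\min\{y/\sqrt\rho,(y/\rho)^{2r/(2r+1)}\}$, which is at most $y^2$. Thus $N\le2\ell y^2\le\alpha^{-2}$, and
$$
N\ge c\min\left\{\frac1{\kappa^2\alpha^2},\ \frac{\sqrt{\ell/\rho}}{\kappa\alpha},\ \frac{\sqrt\ell}{\kappa\,(\rho\alpha)^{2r/(2r+1)}}\right\}.\tag{10}
$$
We use the better of two choices.

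*First choice.* Take $\ell=\kappa=1$ and $r=d$. Every $\sigma$ is admissible, and (10) gives $N\ge c\Lambda/\sqrt d$.

*Second choice.* Let $\lambda=\lceil\log_2(2K/(\rho\alpha))\rceil$, $r=\min\{d,\lambda\}$ and $\kappa=\sqrt{2\log(200K/\alpha^2)}=O(\sqrt\lambda)$. We aim for $N\ge c\Lambda/\lambda$. If $102\alpha\kappa>1$, then $\Lambda\le\alpha^{-2}=O(\lambda)$, and the first choice already suffices because $N\ge1$.

Otherwise, let $\ell$ be the largest power of two not exceeding $\min\{d/r,(102\alpha\kappa)^{-2}\}$. By Hoeffding's inequality, $\sigma$ is inadmissible with probability at most $2KNe^{-\kappa^2/2}\le0.01$.

If the minimum is attained by its second entry, then $y^2<2\le1/\rho$. In that case $N\ge\ell y^2\ge c/(\lambda\alpha^2)$.

If it is attained by the first entry, then $\sqrt\ell/\kappa\ge c\sqrt d/\lambda$. Moreover, either $r=d$ or $r\ge\log_2(1/(\rho\alpha))$, so $(\rho\alpha)^{-2r/(2r+1)}\ge\frac12(\rho\alpha)^{-2d/(2d+1)}$. Now (10) gives $N\ge c\Lambda/\lambda$. ∎

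### C.3 Proof of Theorem 3

**Part (a).** Draw $\sigma$ uniformly. Let $\mathcal Q_\sigma$ put mass $8\beta/(KN)$ on each task $f_{\phi,\sigma_\phi}$, and the remaining mass on the task $f\equiv0$. For admissible $\sigma$, Claim 3 supplies a $(0,0)$-proxy.

Suppose $m\le KN/(64\beta)$. Each test $\phi$ is absent from the sample with probability at least $7/8$. Given its absence, $\sigma_\phi$ is uniform and independent of the learner's output. By Claim 2, the output then fails on $f_{\phi,\sigma_\phi}$ with probability at least $1/2$.

The fraction $Y$ of tests on which the output fails therefore has $\mathbb EY\ge7/16$, so $\Pr[Y>1/8]\ge5/16$. When $Y>1/8$, the output is not an $(\alpha,\beta)$-proxy. Since $5/16-0.01>1/4$, the learner fails with probability above $\delta$ for some admissible $\sigma$. Hence $m>KN/(64\beta)$ is necessary.

For the dependence on $\delta$, fix one test $\phi$. Put mass $2\beta$ on $f_{\phi,\varsigma}$ and the rest on $f\equiv0$. Admissibility is preserved by negation, so both signs admit a perfect proxy. With probability $(1-2\beta)^m\ge e^{-4\beta m}$, only the zero task is seen. By Claim 2, the failure probabilities for the two signs sum to at least this amount. Thus $2\delta\ge e^{-4\beta m}$, which gives $m\ge\log(1/\delta)/(8\beta)$. The two bounds and Lemma 4 prove (a).

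**Part (b).** All masses are rational, so there is a data set whose empirical distribution is $\mathcal P$. Label it with $f(x,z)=z\cdot\mathbb 1[x=x_*]$. Define $h_{\phi,\varsigma}(x)=f_{\phi,\varsigma}(x,0)$. Then the error indicator of $h_{\phi,\varsigma}$ on the task $f$ is exactly $f_{\phi,\varsigma}$.

Let $\mathcal H_\sigma=\{h_{\phi,\sigma_\phi}\}_\phi$, a class of size $N\le\alpha^{-2}$. By Claim 3, a $0$-proxy exists whenever $\sigma$ is admissible. By Claim 2, any output is an $\alpha$-proxy for at most one $\sigma$.

Every oracle answer is one of $2N$ fixed functions. For fixed random bits, an algorithm that makes at most $t$ calls therefore has at most $(2N)^t$ possible outputs. Averaging over the bits gives $(2N)^t\ge0.99\cdot\frac34\cdot2^N$. Hence
$$
t\ge\frac N{2\log_2(2N)}\ge\frac{c\Lambda'}{\log(1/\alpha)}.\qquad∎
$$
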